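# Model Routing with Few Experts for Unknown Mixtures of Overlapping Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for routing under an unknown mixture of $k$ source domains keep one expert model per domain. We ask how many models are needed, in the worst case over model pools, when all domains share a scoring function with values in $[0,1]$. The answer is governed by $\alpha(\epsilon)$: the largest number of domains among which a classifier that sees one input, and may abstain, is right more often than wrong by a margin above $\epsilon$. Regret $\epsilon$ on every mixture, against the best model of the entire pool, requires $\alpha(\epsilon)$ models. It is attained with $O(\alpha\min\{\alpha,1/\epsilon,\log 2k\})$ models, where $\alpha=\alpha(\epsilon/3)$. The part of this bound that is free of $k$ is optimal up to a constant factor, for every $\alpha$ and every $\epsilon\in(0,1)$. If no input is more than $\kappa$ times as likely in one domain as in another, $\lceil\kappa\rceil$ models give zero regret, however many domains there are. We also show that routing among the experts of $m$ random domains matches, up to $\epsilon$, the expert of a fresh domain from the same distribution, except with probability at most $\alpha(\epsilon)/(m+1)$. Finally, given $L_1$-accurate estimates of the source densities, we give finite-sample guarantees for learning routers with few experts.

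## 1 Introduction

Fine-tuning makes it easy to produce a specialist for each task, customer or user. Each specialist must then be stored, maintained and served, so the number of models behind a router is one of its main costs.

Dann et al. [2025] showed that a router can compete with the best model for every mixture of $k$ source domains without knowing the mixture weights. Like the multiple-source adaptation (MSA) theory on which it rests [Mansour et al., 2008; Hoffman et al., 2021; Cortes et al., 2021], their router needs all $k$ domain experts. When domains are numerous and overlap, how many experts can be discarded while keeping that guarantee?

We answer this question for a shared bounded scoring function and worst-case pools. The number of experts needed is controlled by the number $\alpha$ of domains that can be told apart *simultaneously* from a single input. Up to a constant change of accuracy, it lies between $\alpha$ and $O(\alpha\min\{\alpha,1/\epsilon\})$, and both ends are attained. Neither end depends on $k$, on the size of the pool, or on the complexity of the models. The number $\alpha$ can equal two even when there are arbitrarily many domains, all linearly independent and at constant distance from one another.

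The same number controls generalization beyond the convex hull of the sources. If domains are drawn at random, routing among $m$ experts matches, up to $\epsilon$, the expert that would have been trained for the next domain, with failure probability at most $\alpha/(m+1)$. When $\alpha\ge2$, this rate is optimal for every family of domains.

Appendix A reviews related work and the origins of the techniques we use. Our question differs from that of clustering tasks, where each domain is assigned to one retained model. Here a discarded expert is replaced by several retained ones, chosen input by input, and this can reduce the number of models by an unbounded factor.

Section 2 defines the problem and the number $\alpha$. Section 3 gives an algorithm that selects experts and learns a router over them. Section 4 states the guarantees and lower bounds, and Section 5 applies them to three kinds of domain families. Proofs are in Appendix C.

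## 2 Problem Formulation

We first recall the routing problem and then relate the size of a router to a coding problem.

### 2.1 Model Routing

We use the setting of Dann et al. [2025], with a countable input set $\mathcal X$. A *pool* is a finite set $\Pi$ of models. A scoring function $r^*$ with values in $[0,1]$, common to all domains, defines

$$v(\pi,x)=\mathbb E_{y\sim\pi(x)}[r^*(x,y)],\qquad v(\pi,D)=\mathbb E_{x\sim D}[v(\pi,x)].$$

Any finite family of functions $\mathcal X\to[0,1]$ arises in this way, since each model can output its own name.

A *router* $f:\mathcal X\to\Delta(\Pi)$ has value $v(f,x)=\sum_\pi f(\pi|x)v(\pi,x)$. We identify a model with the router that always calls it. Among routers that call only models in $S\subseteq\Pi$, the *pointwise best* one has value

$$M_S(x)=\max_{\pi\in S}v(\pi,x).$$

The source domains are distributions $D_1,\dots,D_k$ on $\mathcal X$. The test domain is $D_\lambda=\sum_i\lambda_iD_i$ for an unknown $\lambda\in\Delta([k])$, and

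$$\operatorname{reg}(f,D)=\max_{\pi\in\Pi}v(\pi,D)-v(f,D).$$

The maximum ranges over the whole pool, including the models that $f$ never calls. For any choice of domain experts $\pi_1,\dots,\pi_k\in\Pi$, convexity of the maximum gives

$$\operatorname{reg}(f,D_\lambda)\le\sum_i\lambda_i\operatorname{reg}(\pi_i,D_i)+\max_i\big[v(\pi_i,D_i)-v(f,D_i)\big].\tag{1}$$

The first term vanishes when each $\pi_i$ is the best model for $D_i$.

**Definition 1 (Router size).** For $\epsilon\in[0,1)$, let $N(\epsilon)$ be the least $s$ such that, for every pool and scoring function, some router calling at most $s$ models has regret at most $\epsilon$ on every $D_\lambda$.

Keeping one expert per domain gives $N(0)\le k$.

**Why not cluster the domains?** Let $\mathcal X=\{0,1\}^k$. Under $D_i$ the bits are independent, bit $i$ has mean $2/3$, and the others have mean $1/2$. Let $v(\pi_j,x)=x_j$. Assigning domain $i$ to any expert other than $\pi_i$ loses $1/6$, so a clustering with smaller loss must keep all $k$ experts. Yet routing between $\pi_1$ and $\pi_2$ has value $\mathbb E[\max(x_1,x_2)]\ge3/4$ on every domain, which exceeds the value of every single model. Theorem 5 will show that two models suffice for these domains *whatever the pool and scoring function*.

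### 2.2 Router Size as a Coding Problem

View a domain as a message and an input as its noisy transmission. An *abstaining classifier* for $T\subseteq[k]$ is a family of functions $\phi_j:\mathcal X\to[0,1]$, $j\in T$, with $\sum_j\phi_j\le1$. It outputs $j$ with probability $\phi_j(x)$ and otherwise abstains.

**Definition 2 (Separation number).** A set $T$ is an *$\epsilon$-code* if some abstaining classifier satisfies

$$\mathbb E_{D_i}\Big[\phi_i-\sum_{j\in T\setminus\{i\}}\phi_j\Big]>\epsilon\qquad\text{for all }i\in T.\tag{2}$$

We call the left side the *margin* of $i$. The *separation number* $\alpha(\epsilon)$ is the largest size of an $\epsilon$-code.

Singletons are codes, as are nonempty subsets of codes, and $\alpha$ is nonincreasing in $\epsilon$. It depends only on the input distributions.

## 3 Algorithm

Fix domain experts $\pi_1,\dots,\pi_k$ and an integer $a\ge\alpha(\epsilon)$. As in earlier MSA work, we assume access to density estimates. These are nonnegative functions $\widetilde D_i$, independent of the scored data, with

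$$\|\widetilde D_i-D_i\|_1\le\eta\qquad\text{for all }i.\tag{3}$$

**Exchange rule.** A set $T$ of $a+1$ domains is not an $\epsilon$-code. By duality, some prior on $T$ leaves the posterior with little mass in excess of a majority. We find such a prior by fixing a minimizer $\lambda\in\Delta(T)$ of

$$\operatorname{maj}(\lambda)=\sum_x\Big(2\max_{i\in T}\lambda_i\widetilde D_i(x)-\sum_{i\in T}\lambda_i\widetilde D_i(x)\Big)_+.\tag{4}$$

This problem is convex and involves no scores.

Given $x$, form a circle from consecutive arcs of lengths $\lambda_j\widetilde D_j(x)$, $j\in T$. To replace index $i$, draw a uniform point of arc $i$ and return the index of the arc containing its antipode. If that index is $i$, or arc $i$ is empty, return the smallest element of $T\setminus\{i\}$.

For routers $\rho=(\rho_j)_{j\in T}$, let $e_{T,i}[\rho]$ be the router that draws $j$ in this way and follows $\rho_j$. It makes no use of $\rho_i$. Lemma 2 shows that, whatever the scores, some $\rho_i$ is nearly matched on $D_i$ by $e_{T,i}[\rho]$. We write $e_{T,i}[\pi]$ when $\rho_j=\pi_j$ for all $j$.

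**Selection and combination.** The exchange rule cannot simply be iterated, because a substitute for $\pi_i$ is guaranteed only on $D_i$, while $\pi_i$ may be serving other domains. Algorithm 1 instead commits to a random batch of experts and checks which domains the batch can serve. It then merges the resulting routers by the Option B game of Dann et al. [2025].

The data are two independent samples, each with $n$ inputs per domain. Every input carries unbiased scores $r_1,\dots,r_k\in[0,1]$ for the experts. We write $\widehat v_i(g)$ for the empirical value of $g$ on the first sample from $D_i$.

---

**Algorithm 1: Model routing with few experts**

1. Set $U=[k]$.
2. **Selection.** While $U\ne\emptyset$:
   - Draw a uniform subset $Z\subseteq U$ of size $\min\{2a-1,|U|\}$. Set $g_j=\pi_j$ for $j\in Z$, and remove $Z$ from $U$.
   - For each $i\in U$, set $B=Z\cup\{i\}$ and repeat while $|B|>a$:
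     - Let $T$ consist of the $a+1$ smallest elements of $B$.
     - Delete from $B$ the $j\in T$ minimizing $\widehat v_j(\pi_j)-\widehat v_j(e_{T,j}[\pi])$, breaking ties by index.
     - If $j=i$, set $g_i=e_{T,i}[\pi]$ and remove $i$ from $U$.
3. **Combination.** Let $\lambda_1$ be uniform on $[k]$. For $t=1,\dots,n$:
   - Let $f_t$ follow $g_i$ with probability proportional to $\lambda_{t,i}\widetilde D_i(x)$, or follow $g_1$ if these numbers all vanish.
   - On the $t$-th example of the second sample from $D_i$, compute $\ell_{t,i}=\sum_j\big(g_i(\pi_j|x)-f_t(\pi_j|x)\big)r_j$.
   - Update $\lambda_{t+1,i}\propto\lambda_{t,i}\exp\big(\sqrt{2\log k/n}\;\ell_{t,i}\big)$.
4. Return $\bar f=\frac1n\sum_tf_t$.

---

The router $\bar f$ calls only experts from the batches $Z$. Each selection pass solves at most $ka$ instances of (4). The remaining work is polynomial in $k$ and $n$.

## 4 Theoretical Analysis

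### 4.1 Router Size

Our main result bounds the router size from both sides by the separation number.

**Theorem 1.** *For all source domains and all $\epsilon\in[0,1)$,*

$$\alpha(\epsilon)\;\le\;N(\epsilon)\;\le\;\min\left\{2\alpha(\epsilon)\log_2(2k),\;\;4\alpha(\epsilon/2)^2,\;\;\frac{96\,\alpha(\epsilon/3)}{\epsilon}\right\},$$

*where the last term is omitted if $\epsilon=0$.*

The first upper bound determines $N(\epsilon)$ within a logarithmic factor for every family. The second has no dependence on $k$ and applies even at zero regret. The third is linear in the separation number at any fixed positive accuracy.

Domains with disjoint supports attain the lower bound, with $N(\epsilon)=\alpha(\epsilon)=k$. The two upper bounds that are free of $k$ are also attained.

**Theorem 2.** *There is a universal $c>0$ such that, for every integer $a\ge1$ and every $\epsilon\in(0,1)$, some finite family of domains has*

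$$\alpha(\epsilon/3)\le a\qquad\text{and}\qquad N(\epsilon)\ge c\,a\min\{a,1/\epsilon\}.$$

Thus the largest value of $N(\epsilon)$ among families with $\alpha(\epsilon/3)\le a$ is $\Theta(a\min\{a,1/\epsilon\})$.

### 4.2 Unseen Domains

Suppose now that experts are trained only for a random sample of the domains. A fresh domain need not be a mixture of the sampled ones.

**Theorem 3.** *Fix the domains and $\epsilon\in[0,1)$. Let $I_0,\dots,I_m$ be independent draws from a distribution $\nu$ on $[k]$.*

1. *For every $\nu$, pool and choice of domain experts, the pointwise best router $f$ over $\pi_{I_1},\dots,\pi_{I_m}$ satisfies*
$$\mathbb P\big[v(f,D_{I_0})<v(\pi_{I_0},D_{I_0})-\epsilon\big]\le\frac{\alpha(\epsilon)}{m+1}.$$
2. *If $m\ge\alpha(\epsilon)$, there are a distribution $\nu$, a pool and domain experts for which this probability is at least $(\alpha(\epsilon)-1)/(e(m+1))$.*

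### 4.3 Guarantees from Finite Samples

The preceding results concern the existence of small routers. Under (3), such routers can also be learned, with no assumption on how the scores depend on the input.

**Theorem 4.** *Let $k\ge2$, $\delta\in(0,1)$ and $a\ge\alpha(\epsilon)$, and assume (3). Each statement below holds with probability at least $1-\delta$, simultaneously for all $\lambda$.*

1. *Algorithm 1 returns a router that calls at most $2a\lceil\log_2(3k/\delta)\rceil$ experts and satisfies*
$$\operatorname{reg}(\bar f,D_\lambda)\le\sum_i\lambda_i\operatorname{reg}(\pi_i,D_i)+\epsilon+3\eta+O\left(\sqrt{\frac{a\log(k/\delta)}{n}}\right).$$
2. *If selection is replaced by the exhaustive search of Appendix C.5, the router calls at most $4a^2$ experts and satisfies*
$$\operatorname{reg}(\bar f,D_\lambda)\le\sum_i\lambda_i\operatorname{reg}(\pi_i,D_i)+2\epsilon+5\eta+O\left(a\sqrt{\frac{\log(k/\delta)}{n}}\right).$$

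The leading term is the one that Dann et al. [2025, Corollary 1] obtain with all $k$ experts. Their assumption differs from (3): they require the router class to contain the domain posteriors.

## 5 Examples

**Bounded density ratios.** In this case we can determine the worst-case router size exactly.

**Theorem 5.** *If $D_i(x)\le\kappa D_j(x)$ for all $i,j,x$, then $N(0)\le\lceil\kappa\rceil$. For every $\kappa\ge1$ and $k\ge\lceil\kappa\rceil$, some such family has $N(0)=\lceil\kappa\rceil$.*

The example of Section 2.1 has $\kappa=2$.

**Low-dimensional families.** Condition (2) makes the matrix $(\mathbb E_{D_i}[\phi_j])_{i,j\in T}$ strictly diagonally dominant, hence invertible. The domains in a code are therefore linearly independent, and Theorem 1 gives the following.

**Corollary 1.** *If $D_1,\dots,D_k$ span a space of dimension $d$, then $N(0)\le4d^2$.*

For $d\ge3$, the convex hull of such a family can have arbitrarily many vertices, so this does not follow from keeping one expert per vertex.

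**Long inputs.** Let $W$ be a channel between finite alphabets, with Shannon capacity $C$ in nats. Give each string $(u_1,\dots,u_L)$ of channel inputs the domain $\prod_tW(\cdot|u_t)$.

**Corollary 2.** *For these domains and fixed $\epsilon\in(0,1)$, $N(\epsilon)=e^{CL+o(L)}$ as $L\to\infty$.*

Indeed, at rates below $C$ there are codes whose maximal error probability tends to zero [Shannon, 1948], and these are eventually $\epsilon$-codes. At rates above $C$, the average success probability of every code tends to zero [Wolfowitz, 1957], whereas (2) requires it to exceed $\epsilon$. Hence $\alpha(\epsilon)=e^{CL+o(L)}$. Theorem 1 applies with $\log k=O(L)$.

## 6 Conclusion

With a shared scoring function, the worst-case number of models that a robust router needs is governed by how many domains one input can separate. If all domains are easy to separate, no expert can be discarded in the worst case, although a particular pool may still be compressible. If they overlap enough, the number of domains drops out entirely. We leave open the sharp dependence on $k$ in Theorem 1, whether Corollary 1 can be made linear in $d$, and whether the selection of $O(a^2)$ experts can be made efficient.

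## References

- N. Alon and D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, 1992.
- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
- G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 2005.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. *STOC*, 2025.
- Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *EC*, 2019.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- C. Cortes, M. Mohri, A. T. Suresh, and N. Zhang. A discriminative technique for multiple-source adaptation. *ICML*, 2021.
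- C. Cortes, M. Mohri, and Y. Zhong. A theoretical framework for modular learning of robust generative models. arXiv:2602.17554, 2026.
- C. Dann, Y. Mansour, T. V. Marinov, and M. Mohri. Principled model routing for unknown mixtures of source domains. *NeurIPS*, 2025.
- C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. *NeurIPS*, 2025.
- P. Erdős. On a problem in graph theory. *Mathematical Gazette*, 1963.
- G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Transactions on Information Theory*, 1968.
- B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.
- J. Hoffman, M. Mohri, and N. Zhang. Multiple-source adaptation theory and algorithms. *Annals of Mathematics and Artificial Intelligence*, 2021.
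- K. Ji, B. Regula, and M. Wilde. Postselected communication over quantum channels. *International Journal of Quantum Information*, 2024.
- S. Lotfi, L. Caccia, A. Sordoni, J. T. Ash, and M. Dudík. Trade-offs in ensembling, merging and routing among parameter-efficient experts. arXiv:2603.03535, 2026.
- W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
- Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. *NIPS*, 2008.
- Y. Mansour, M. Mohri, and A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. *UAI*, 2009.
- Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.
- C. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 1948.
- J. Wolfowitz. The coding of messages subject to chance errors. *Illinois Journal of Mathematics*, 1957.

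## A Related Work

**Multiple-source adaptation and routing.** The distribution-weighted combination is due to Mansour et al. [2008]. Hoffman et al. [2021] and Cortes et al. [2021] gave algorithms for it, Dann et al. [2025] brought it to routing, and Cortes et al. [2026] studied a generative version. All keep one expert per source. Our combination step is the game of Dann et al. with the distribution-weighted rule as the response, and we claim no novelty for it.

Mansour et al. [2009] bound the loss on targets outside the convex hull using Rényi divergences. Dwork et al. [2025] characterize the number of training domains needed for a given hypothesis class. Theorem 3 instead compares with the target's own expert, uniformly over pools.

**Smaller pools.** Mansour et al. [2020] cluster users and train one model per cluster. Lotfi et al. [2026] find empirically that 150 of 256 experts recover the average loss of their full library under task-level routing. Both assign a whole domain to one model. We know of no earlier characterization of the pool size needed for input-level routing on all mixtures.

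**Techniques.** The proofs draw on several known ideas.

- Decoding with abstention goes back to Forney [1968], and the case $\epsilon=0$ is related to postselected communication [Ji et al., 2024]. Lemma 5 uses threshold decoding and expurgation.
- The half-turn in the exchange rule is systematic sampling of size two [Madow, 1949].
- The leave-one-out count in Lemma 3 is the sampling argument of Clarkson [1995], Gärtner and Welzl [2001], and Calafiore and Campi [2005].
- Obtaining a lottery by duality and then rounding it follows the scheme of Alon and Kleitman [1992]. It is also used in committee selection with ordinal preferences [Cheng et al., 2019; Charikar et al., 2025].
- The proof of Theorem 5 resembles swap arguments for approval voting [Aziz et al., 2017].

Our contributions are the equivalence between codes and irreplaceable experts, the resulting bounds that are free of $k$, and the construction showing that those bounds are optimal.

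## B Extensions to Other Settings

**Competing with routers.** Apply Definition 1 to the pool whose members are the pointwise best routers over subsets of $\Pi$ of size at most $b$. Then $bN(\epsilon)$ models suffice to compete, on every mixture, with the best $b$-model router built for that mixture.

**Convex losses.** Suppose the score is one minus a $[0,1]$-valued loss that is convex in the prediction. By Jensen's inequality, averaging predictions with the router's weights is at least as good as sampling a model. The upper bounds therefore apply to classical MSA with such losses and a shared conditional label distribution.

## C Proofs

In Appendices C.1 and C.2, we assume (3), fix $a\ge\alpha(\epsilon)$, and set $\epsilon'=\epsilon+2\eta$.

### C.1 Codes and Exchanges

**Lemma 1.** *If $T$ is an $\epsilon$-code, there is a pool $\{\pi_j\}_{j\in T}$ such that, for each $i\in T$, every router $f$ that never calls $\pi_i$ has $v(f,D_i)<v(\pi_i,D_i)-\epsilon$.*

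*Proof.* Take $v(\pi_j,x)=\phi_j(x)$. Such a router has $v(f,x)\le\sum_{j\ne i}\phi_j(x)$, so the claim follows from (2). ∎

**Lemma 2 (Exchange).** *If $|T|=a+1$, then for all routers $(\rho_j)_{j\in T}$ there is an $i\in T$ with*

$$v(e_{T,i}[\rho],D_i)\ge v(\rho_i,D_i)-\epsilon'.$$

*Proof.* The margin vectors of abstaining classifiers form a convex subset of $\mathbb R^T$. Since $T$ is not an $\epsilon$-code, this set misses $(\epsilon,\infty)^T$. A separating hyperplane has a nonnegative normal. So there is a $\mu\in\Delta(T)$ under which every classifier has average margin at most $\epsilon$.

That average equals $\sum_x\sum_i\phi_i(x)\big(2\mu_iD_i(x)-D_\mu(x)\big)$. Let $\phi_i$ be the indicator of $2\mu_iD_i>D_\mu$. These events are disjoint, and we obtain

$$\sum_x\big(2\max_i\mu_iD_i(x)-D_\mu(x)\big)_+\le\epsilon.$$

The map $z\mapsto2\max_iz_i-\sum_jz_j=\max_i(z_i-\sum_{j\ne i}z_j)$ is 1-Lipschitz in $\ell_1$. By (3), the minimizer $\lambda$ of (4) therefore satisfies $\operatorname{maj}(\lambda)\le\epsilon+\eta$.

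Fix $x$ and put $z_j=\lambda_j\widetilde D_j(x)$. Let $c_{ij}$ be the length of the part of arc $i$ whose antipode lies in arc $j$. A half-turn preserves length, so $\sum_ic_{ij}=z_j$. An arc overlaps its own antipodal image only if it covers more than half of the circle, and $c_{jj}=(2z_j-\sum_lz_l)_+$. Since values lie in $[0,1]$,

$$\sum_iz_i\,v(e_{T,i}[\rho],x)\ge\sum_j(z_j-c_{jj})\,v(\rho_j,x)\ge\sum_jz_j\,v(\rho_j,x)-\Big(2\max_jz_j-\sum_jz_j\Big)_+.$$

Now sum over $x$. The differences $v(\rho_i,x)-v(e_{T,i}[\rho],x)$ lie in $[-1,1]$, so replacing $\widetilde D_i$ by $D_i$ costs at most $\eta$. Hence

$$\sum_i\lambda_i\big[v(\rho_i,D_i)-v(e_{T,i}[\rho],D_i)\big]\le\operatorname{maj}(\lambda)+\eta\le\epsilon',$$

and some bracket is at most $\epsilon'$. ∎

### C.2 Sampling Experts and Sampling Pools

Let $\mathcal G_1$ consist of the experts $\pi_j$ and all routers $e_{T,i}[\pi]$. Let $\mathcal G_2$ consist of $\mathcal G_1$ and all routers $e_{T,i}[\rho]$ with every $\rho_j\in\mathcal G_1$.

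For $h\in\{1,2\}$, say that $S\subseteq[k]$ *$h$-covers* domain $i$ if some $g\in\mathcal G_h$ calls only experts indexed by $S$ and satisfies

$$v(g,D_i)\ge v(\pi_i,D_i)-h\epsilon'.$$

Covering is preserved when $S$ grows, 1-covering implies 2-covering, and a set 1-covers its own elements.

**Lemma 3.** *If $I_0,\dots,I_m$ are i.i.d. in $[k]$, then $\{I_1,\dots,I_m\}$ fails to 1-cover $I_0$ with probability at most $a/(m+1)$.*

*Proof.* Call position $b$ *uncovered* if $\{I_c:c\ne b\}$ does not 1-cover $I_b$. Uncovered positions carry distinct indices. If there were $a+1$ of them, Lemma 2 applied to their indices and experts would show that one is 1-covered by the others. So at most $a$ positions are uncovered. By exchangeability, all $m+1$ positions are equally likely to be uncovered. ∎

**Lemma 4.** *Some set of size at most $2a\log_2(2k)$ 1-covers every domain. Some set of size at most $4a^2$ 2-covers every domain.*

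*Proof.* Apply Lemma 3 with $m=2a-1$. For every distribution on domains, some set of size at most $2a-1$ then 1-covers at least half of its mass. By the minimax theorem for finite games, there is a random set $Z$, of size at most $2a-1$, such that

$$\mathbb P[Z\text{ 1-covers }i]\ge\tfrac12\qquad\text{for every }i.\tag{5}$$

The union of $\lfloor\log_2k\rfloor+1$ independent copies leaves fewer than one domain uncovered in expectation. This proves the first claim.

For the second claim, take independent copies $Z_0,\dots,Z_{2a}$. Call $b$ *pivotal* if some domain $i_b$ is 1-covered by $Z_b$ but is not 2-covered by $\bigcup_{c\ne b}Z_c$.

At most $a$ positions are pivotal. Suppose there were $a+1$. Their domains are distinct, because $i_b=i_c$ with $b\ne c$ would mean that $Z_c$ 1-covers $i_b$. Let $T$ be the set of these domains, and let $\rho_{i_b}\in\mathcal G_1$ witness that $Z_b$ 1-covers $i_b$. By Lemma 2, for one of these positions $b$,

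$$v(e_{T,i_b}[\rho],D_{i_b})\ge v(\rho_{i_b},D_{i_b})-\epsilon'\ge v(\pi_{i_b},D_{i_b})-2\epsilon'.$$

This router lies in $\mathcal G_2$ and calls only experts from $\bigcup_{c\ne b}Z_c$, a contradiction.

Let $F$ be the event that $Z_1\cup\dots\cup Z_{2a}$ fails to 2-cover some domain. On $F$, consider the smallest such domain. It is determined by $Z_1,\dots,Z_{2a}$, so by (5) the set $Z_0$ 1-covers it with conditional probability at least $1/2$. By exchangeability,

$$\tfrac12\,\mathbb P[F]\le\mathbb P[0\text{ is pivotal}]\le\frac a{2a+1}<\frac12.$$

Thus $\mathbb P[F]<1$. ∎

### C.3 Proofs of Theorems 1 and 3

**Lemma 5.** *For $\epsilon\in(0,1)$, there is a measure $Q$ of total mass at most $32\alpha(\epsilon)$ with $\sum_x(D_i(x)-Q(x))_+\le2\epsilon$ for all $i$.*

*Proof.* Write $\alpha=\alpha(\epsilon)$. Given indices $i_0,\dots,i_m$, define the disjoint sets

$$B_b=\Big\{x:D_{i_b}(x)>4\sum_{c\ne b}D_{i_c}(x)\Big\}.$$

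Call $b$ *exposed* if $D_{i_b}(B_b)>2\epsilon$. Exposed positions carry distinct indices.

For each exposed $b$, let $\phi_b$ be the multiple of $\mathbf 1_{B_b}$ with $\mathbb E_{D_{i_b}}[\phi_b]=2\epsilon$. This defines an abstaining classifier, and $\sum_{c\ne b}\mathbb E_{D_{i_c}}[\phi_b]\le\epsilon/2$. The probability of a wrong output, averaged over the exposed domains, is thus at most $\epsilon/2$. At least half of them have probability below $\epsilon$ of a wrong output, and these form an $\epsilon$-code. So at most $2\alpha$ positions are exposed.

Take $m=4\alpha-1$. For i.i.d. indices, position $0$ is exposed with probability at most $1/2$. By the minimax theorem, there is a random tuple $(J_1,\dots,J_m)$ such that $R=4\sum_cD_{J_c}$ satisfies

$$\mathbb P\Big[\sum_x(D_i(x)-R(x))_+\le2\epsilon\Big]\ge\tfrac12\qquad\text{for every }i.$$

Call this event $E_i$, and set $Q=2\,\mathbb E[R]$, which has mass $8m$. Since $Q\ge\mathbb E[R\mid E_i]$ pointwise, Jensen's inequality gives the claim. ∎

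**Proof of Theorem 1.** The lower bound follows from Lemma 1.

For the upper bounds, fix a pool and let $\pi_i$ be a best model for $D_i$. Take $\widetilde D_i=D_i$ and $a=\alpha(\epsilon)$. If $S$ $h$-covers every domain, the pointwise best router over its experts is at least as good as each covering router. By (1), it has regret at most $h\epsilon$ on every mixture. Lemma 4, applied at accuracies $\epsilon$ and $\epsilon/2$, gives the first two bounds.

For the third, take $Q$ from Lemma 5 and start from $S=\emptyset$, with $M_\emptyset=0$. While some $i$ has $\mathbb E_{D_i}[(v(\pi_i,\cdot)-M_S)_+]>3\epsilon$, add $\pi_i$ to $S$. Each addition raises $\sum_xQ(x)M_S(x)$ by more than $3\epsilon-2\epsilon=\epsilon$. This sum never exceeds $32\alpha(\epsilon)$, so there are at most $32\alpha(\epsilon)/\epsilon$ additions. If there are none, keep any one expert. At termination, $\mathbb E_{D_i}[M_S]\ge v(\pi_i,D_i)-3\epsilon$ for all $i$. Apply (1) and replace $\epsilon$ by $\epsilon/3$. ∎

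**Proof of Theorem 3.** Part 1 follows from Lemma 3 with $\eta=0$ and $a=\alpha(\epsilon)$, since the pointwise best router is at least as good as any covering router.

For part 2, take a largest $\epsilon$-code and the pool of Lemma 1. Let $\nu$ give mass $1/(m+1)$ to each of $\alpha(\epsilon)-1$ of its elements, and the remaining mass to the last one. Every router over the sampled experts fails when $I_0\notin\{I_1,\dots,I_m\}$. This event has probability at least

$$\frac{\alpha(\epsilon)-1}{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac{\alpha(\epsilon)-1}{e(m+1)}.\qquad∎$$

### C.4 Proof of Theorem 2

We construct, for every small set of models, a domain on which an outside model beats that set. Choosing the outside models from a tournament prevents many of these domains from forming a code.

**Lemma 6.** *Let $q\ge1$ be an integer and $0<\epsilon\le1/(96q)$. Some finite family has $N(\epsilon)>q^2$ and $\alpha(\epsilon/3)\le3076\,q$.*

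*Proof.* **Construction.** Let $s=q^2$. Take a tournament on $[K]$, $K>s$, in which every $s$-set $S$ has a vertex $b(S)\notin S$ that beats all its members. Such tournaments exist [Erdős, 1963]: a random one fails with probability at most $\binom Ks(1-2^{-s})^{K-s}$, which tends to zero as $K$ grows.

Let $Q$ be the product distribution on $\{0,1\}^K$ whose bits have mean $p=\epsilon/q$. Note that $sp\le1/96$. For each $s$-set $S$, define

$$W_S(x)=\begin{cases}4q&\text{if }x_{b(S)}=1,\\ 1/q&\text{if }x_{b(S)}=0\text{ and }\max_{j\in S}x_j=1,\\ 1&\text{otherwise.}\end{cases}$$

The normalizer $\zeta=\mathbb E_Q[W_S]$ lies in $[1-sp,\,1+4\epsilon]\subseteq[1/2,2]$. The domains are $D_S=W_SQ/\zeta$.

**Small routers fail.** Let the pool have values $v(\pi_j,x)=x_j$, $j\in[K]$. Any set of at most $s$ models is contained in some $s$-set $S$. We have $\zeta\,v(\pi_{b(S)},D_S)=4qp=4\epsilon$, while

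$$\zeta\,\mathbb E_{D_S}\Big[\max_{j\in S}x_j\Big]\le4qp\cdot sp+\frac{sp}q=\epsilon(4sp+1)<2\epsilon.$$

The regret on $D_S$ exceeds $2\epsilon/\zeta\ge\epsilon$. Hence $N(\epsilon)>q^2$.

**Codes are small.** Let $(\phi_S)$ witness an $(\epsilon/3)$-code. Put

$$w=\sum_S\phi_S,\qquad t_S=\mathbb E_Q[W_S\,w],\qquad u_S=\mathbb E_Q[\phi_S\,x_{b(S)}]\le p.$$

Since $W_S\le1$ when $x_{b(S)}=0$, condition (2) gives

$$8q\,u_S+2\,\mathbb E_Q[\phi_S]\ge2\,\mathbb E_Q[W_S\phi_S]>t_S+\epsilon/6.\tag{6}$$

Call a member $S$ of the code *light* if $\mathbb E_Q[\phi_S]\le\mathbb E_Q[w]/(4q)$. Fewer than $4q$ members are not light. Because $W_S\ge1/q$, a light $S$ has $2\,\mathbb E_Q[\phi_S]\le t_S/2$. Then (6) gives $8q\,u_S>t_S/2+\epsilon/6$, so

$$u_S>p/48\qquad\text{and}\qquad t_S<16qp.\tag{7}$$

Suppose there are $l\ge1$ light members. The relations $b(S')\in S$ and $b(S)\in S'$ cannot both hold, since $b(S)$ and $b(S')$ would then beat each other. Counting ordered pairs, including those with $S=S'$, shows that some light $S$ has $b(S')\notin S$ for at least $l/2$ light sets $S'$.

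Fix this $S$. We have $W_S\ge1$ whenever all bits in $S$ vanish. For each such $S'$, independence of the bits gives

$$\mathbb E_Q[W_S\phi_{S'}]\ge u_{S'}-Q\Big(x_{b(S')}=1,\ \max_{j\in S}x_j=1\Big)\ge\frac p{48}-p\cdot sp\ge\frac p{96}.$$

Summing over $S'$ yields $t_S\ge lp/192$. By (7), $l<3072\,q$, so the code has at most $3076\,q$ members. ∎

**Proof of Theorem 2.** Let $A=3076$ and $q=\lfloor\min\{a/A,\,1/(96\epsilon)\}\rfloor$. If $q=0$, then $\min\{a,1/\epsilon\}<A$, and $a$ domains with disjoint supports prove the claim.

Otherwise, take $L=\lfloor a/(Aq)\rfloor$ copies of the family in Lemma 6 on disjoint input sets. The part of a code within one copy is a code for that copy, so $\alpha(\epsilon/3)\le LAq\le a$.

Let each model score zero outside its own copy. A router with regret at most $\epsilon$ must then call more than $q^2$ models from every copy. Since $L\ge a/(2Aq)$ and $q\ge\min\{a,1/\epsilon\}/(2A)$,

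$$N(\epsilon)>Lq^2\ge\frac{a\min\{a,1/\epsilon\}}{4A^2}.\qquad∎$$

### C.5 Proof of Theorem 4

**Estimation.** The classes $\mathcal G_1$ and $\mathcal G_2$ do not depend on the scored data, and

$$|\mathcal G_1|\le k+k^{a+1},\qquad|\mathcal G_2|\le|\mathcal G_1|+k^{a+1}|\mathcal G_1|^a.$$

Fix $h\in\{1,2\}$. By Hoeffding's inequality, with probability at least $1-\delta/3$, all $i$ and all $g\in\mathcal G_h$ satisfy

$$|\widehat v_i(g)-v(g,D_i)|\le\gamma_h:=\sqrt{\frac{\log(6k|\mathcal G_h|/\delta)}{2n}}=O\left(\sqrt{\frac{a^h\log(k/\delta)}n}\right).$$

**Selection in part 1.** On this event with $h=1$, Lemma 2 shows that every deleted index has an empirical loss of at most $\epsilon'+2\gamma_1$. Hence $v(\pi_i,D_i)-v(g_i,D_i)\le\epsilon'+4\gamma_1$ for all $i$.

To count passes, condition on the first sample. A pass that starts with $|U|<2a$ is the last. Otherwise, let $i$ be uniform in $U\setminus Z$. Given $B=Z\cup\{i\}$, the index $i$ is uniform in $B$. The deletion loop depends only on $B$ and leaves $a$ of its $2a$ elements, so $i$ survives with probability $1/2$. Each pass therefore at least halves $|U|$ in expectation. After $\lceil\log_2(3k/\delta)\rceil$ passes, $U$ is empty except with probability at most $\delta/3$. Each pass retains fewer than $2a$ experts.

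**Selection in part 2.** Search over all $S\subseteq[k]$ with $|S|\le4a^2$ and all $g_1,\dots,g_k\in\mathcal G_2$ that call only experts indexed by $S$. Minimize $\max_i[\widehat v_i(\pi_i)-\widehat v_i(g_i)]$. By Lemma 4, on the estimation event with $h=2$, we get $v(\pi_i,D_i)-v(g_i,D_i)\le2\epsilon'+4\gamma_2$ for all $i$.

**Combination.** Condition on $g_1,\dots,g_k$. Given the past, $\ell_{t,i}\in[-1,1]$ has mean $L_{t,i}=v(g_i,D_i)-v(f_t,D_i)$. By the definition of $f_t$,

$$\sum_i\lambda_{t,i}\widetilde D_i(x)\big(v(g_i,x)-v(f_t,x)\big)=0\qquad\text{for all }x.$$

Thus (3) gives $\langle\lambda_t,L_t\rangle\le\eta$. The regret bound for exponential weights with gains in $[-1,1]$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled] states that

$$\sum_t\big(\ell_{t,i}-\langle\lambda_t,\ell_t\rangle\big)\le\sqrt{2n\log k}\qquad\text{for all }i.$$

The summands lie in $[-2,2]$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/3$, all $i$ satisfy

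$$v(g_i,D_i)-v(\bar f,D_i)=\frac1n\sum_tL_{t,i}\le\eta+\sqrt{\frac{2\log k}n}+\sqrt{\frac{8\log(3k/\delta)}n}.$$

Add the selection error and apply (1). ∎

### C.6 Proof of Theorem 5

Let $s=\lceil\kappa\rceil$ and $Q(x)=\min_iD_i(x)$, so that $Q\le D_i\le\kappa Q$. Write $Q[h]=\sum_xQ(x)h(x)$. We may assume $|\Pi|>s$. Choose $S\subseteq\Pi$ of size $s$ to maximize $Q[M_S]$.

Fix $\pi\notin S$, and put $r=v(\pi,\cdot)$ and $T=S\cup\{\pi\}$. By the choice of $S$, every $\sigma\in S$ satisfies

$$Q[M_T-M_{T\setminus\{\sigma\}}]\ge Q[M_T-M_S]=Q[(r-M_S)_+].$$

At a given $x$, the difference $M_T-M_{T\setminus\{\sigma\}}$ is nonzero only if $\sigma$ is the unique best model in $T$. In that case it is at most $M_S-r$. Summing over $\sigma\in S$ therefore gives

$$Q[(M_S-r)_+]\ge s\,Q[(r-M_S)_+].$$

Consequently, for every $i$,

$$\mathbb E_{D_i}[M_S-r]\ge Q[(M_S-r)_+]-\kappa\,Q[(r-M_S)_+]\ge0.$$

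The same conclusion is immediate for $\pi\in S$. The pointwise best router over $S$ is thus at least as good as every model on every source domain, and hence on every mixture.

For the lower bound, take $\mathcal X=[k]$, with $D_i(i)=\kappa/(\kappa+k-1)$ and $D_i(x)=1/(\kappa+k-1)$ for $x\ne i$. The classifier $\phi_j=\mathbf 1_{\{j\}}$, $j\in[s]$, has margin $(\kappa-s+1)/(\kappa+k-1)>0$ on each of $D_1,\dots,D_s$. By Theorem 1, $N(0)\ge\alpha(0)\ge s$. ∎
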